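\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\begin{center}
\textbf{An Elementary Proof of a Moment Inequality for Gaussian Maxima}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Let \(X,Y \in \R^k\) be centered Gaussian random vectors with \(\E[(X_i \pm X_j)^2] \leq \E[(Y_i \pm Y_j)^2]\) for all \(i,j\) and both signs. A theorem of Diaconu, which also follows from earlier work of Vitale, states that \(\E[\max_i |X_i|^m] \leq \E[\max_i |Y_i|^m]\) for every real \(m \geq 1.\) This note gives a short proof with no smoothing of the maximum, no second derivatives, and no Gaussian integration by parts. Its tools are the tangent line inequality for \(|t|^m\) and the independence of uncorrelated jointly Gaussian variables. The Sudakov-Fernique inequality is not used, and is recovered as a corollary.
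\end{abstract}

\section{Introduction}

Gaussian comparison inequalities turn information about covariances into information about maxima. Throughout, \(X\overset{d}{=}N(0,\Sigma^X)\) and \(Y\overset{d}{=}N(0,\Sigma^Y)\) are random vectors in \(\R^k,\) possibly degenerate, and
\[\Delta=\Sigma^Y-\Sigma^X, \hspace{1cm} \|x\|=\max_{1 \leq i \leq k}{|x_i|} \hspace{0.5cm} (x \in \R^k).\]
The basic example is due to Sudakov~\cite{sudakov} and Fernique~\cite{fernique}: if \(\E[(X_i-X_j)^2] \leq \E[(Y_i-Y_j)^2]\) for all \(i,j,\) then
\begin{equation}\label{sf}\tag{Sud-Fer}
\E[\max_{1 \leq i \leq k}{X_i}] \leq \E[\max_{1 \leq i \leq k}{Y_i}].
\end{equation}
The standard route to such results (section \(7.2\) in Vershynin~\cite{vershynin}; see Gu\'edon and Souli~\cite{guedon} for its history) replaces the maximum by a smooth function \(f,\) takes \(X,Y\) independent, and integrates by parts to obtain
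\begin{equation}\label{gi}\tag{GI}
\frac{d}{du}\E[f(Z(u))]=\frac{1}{2}\sum_{1 \leq i,j \leq k}{\Delta_{ij}\,\E\Big[\frac{\partial^2 f}{\partial x_i \partial x_j}(Z(u))\Big]}, \hspace{0.5cm} Z(u)=\sqrt{1-u}\,X+\sqrt{u}\,Y.
\end{equation}
The Hessian of \(f\) is then computed, the sign of the sum is analyzed, and the smoothing is removed. In this note, these steps give way to a first-order statement about the maximum itself.

\begin{lemma}\label{step}
Suppose \((Z,W) \in \R^k \times \R^k\) is a centered Gaussian random vector such that \(Z\) has a density and
\begin{equation}\label{dom}
|\E[W_iZ_j]| \leq \E[W_iZ_i] \hspace{1cm} (1 \leq i,j \leq k).
\end{equation}
Then \(\E[\|Z\|^m] \leq \E[\|Z+W\|^m]\) for all real \(m \geq 1.\)
\end{lemma}

The mechanism is that a leading coordinate keeps the lead if it grows at least as fast as any other coordinate moves. Repeated use of the lemma yields the main result of Diaconu~\cite{diaconu}.

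\begin{theorem}[Diaconu~\cite{diaconu}]\label{main}
Suppose \(X,Y \in \R^k\) are centered Gaussian random vectors for which \(\Delta=\Sigma^Y-\Sigma^X\) satisfies
\begin{equation}\label{cond}
2|\Delta_{ij}| \leq \Delta_{ii}+\Delta_{jj} \hspace{1cm} (1 \leq i,j \leq k).
\end{equation}
Then \(\E[\|X\|^m] \leq \E[\|Y\|^m]\) for all real \(m \geq 1.\)
\end{theorem}

Two earlier arguments should be compared with the one below. The proof in \cite{diaconu} applies (\ref{gi}) to \((x_1^p+\dots+x_k^p+e^{-p^2})^{m/p}\) for large even \(p.\) This produces terms of indefinite sign, which are controlled by estimating bivariate Gaussian integrals.

A shorter argument comes from the work of Vitale~\cite{vitale}. Condition (\ref{cond}) says that \(\E[(X_i \pm X_j)^2] \leq \E[(Y_i \pm Y_j)^2]\) for both signs, so Theorem~\ref{main} follows from inequality \((13)\) in \cite{vitale}, applied to \((X,-X)\) and \((Y,-Y).\) An economical way to carry this out in full is to prove (\ref{sf}) for noncentered vectors with equal means, as Chatterjee~\cite{chatterjee} does through (\ref{gi}) and \(\beta^{-1}\log{\sum_i e^{\beta x_i}}.\) Applied to \((X,-X,t)\) and \((Y,-Y,t),\) this gives \(\E[(\|X\|-t)_+] \leq \E[(\|Y\|-t)_+],\) and an integration in \(t\) gives the moments.

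The present proof needs neither (\ref{gi}), nor a smooth maximum, nor the passage through noncentered vectors and the integration in \(t.\) It starts from the fact that, to first order, replacing \(Z\) by \(Z+W\) changes the covariance by \(A+A^T,\) where \(A=\E[WZ^T]\) \emph{need not be symmetric}. Condition (\ref{cond}) is exactly what allows writing \(\Delta=A+A^T\) with \(|A_{ij}| \leq A_{ii},\) which is the hypothesis (\ref{dom}). The remaining ingredients are classical: following a segment of covariance matrices is the method of Slepian~\cite{slepian}, proceeding in many small steps is in the spirit of Lindeberg~\cite{lindeberg}, and the proof of Lemma~\ref{step} ends with the usual argument for Chebyshev's association inequality.

Section~\ref{sect} begins by recovering (\ref{sf}) from Theorem~\ref{main}. Subsection~\ref{sectthm} deduces the theorem from Lemma~\ref{step}, and subsection~\ref{sectlem} proves the lemma; these two subsections contain the entire proof.

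\section{Monotonicity via Small Perturbations}\label{sect}

The hypothesis of (\ref{sf}) reads \(2\Delta_{ij} \leq \Delta_{ii}+\Delta_{jj},\) and so it coincides with (\ref{cond}) when \(\Delta\) has nonnegative entries. As in the corollary of \cite{diaconu}, the latter can be arranged by adding a common Gaussian variable to all coordinates. Doing this for both vectors shows that the case \(m=1\) of Theorem~\ref{main} contains the classical inequality.

\begin{corollary}
If \(X,Y \in \R^k\) are centered Gaussian random vectors with \(\E[(X_i-X_j)^2] \leq \E[(Y_i-Y_j)^2]\) for all \(i,j,\) then (\ref{sf}) holds.
\end{corollary}

\begin{proof}
Let \(g\overset{d}{=}N(0,1)\) be independent of \(X,Y,\) let \(\mathbf{1}=(1,\dots,1),\) and for \(s>0\) put \(r=(s^2+\max_{i,j}{|\Delta_{ij}|})^{1/2}.\) The vectors \(X+sg\mathbf{1}\) and \(Y+rg\mathbf{1}\) satisfy (\ref{cond}), whereby
\[\E[\|X+sg\mathbf{1}\|-s|g|] \leq \E[\|Y+rg\mathbf{1}\|-r|g|]+(r-s)\E[|g|].\]
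The variable on the left is at most \(\|X\|\) in absolute value. As \(s \to \infty,\) it tends almost surely to \(\max_i{(\operatorname{sgn}(g)X_i)},\) which has the law of \(\max_i{X_i}.\) The same applies to \(Y,\) and \(r-s \to 0,\) so dominated convergence gives the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}\label{sectthm}

Taking \(i=j\) in (\ref{cond}) shows \(\Delta_{ii} \geq 0.\) Define \(A \in \R^{k \times k}\) by
\[A_{ij}=\frac{\Delta_{ii}}{\Delta_{ii}+\Delta_{jj}} \cdot \Delta_{ij},\]
with \(A_{ij}=0\) if the denominator vanishes (in which case \(\Delta_{ij}=0\)). By (\ref{cond}),
\begin{equation}\label{split}
A+A^T=\Delta, \hspace{1cm} |A_{ij}| \leq \frac{\Delta_{ii}}{2}=A_{ii}.
\end{equation}

Fix an integer \(n \geq 1.\) For \(l=0,1,\dots,n^3,\) the matrix
\[\Sigma_l=\Big(1-\frac{l}{n^3}\Big)\Sigma^X+\frac{l}{n^3}\Sigma^Y+\frac{l}{n^4}AA^T\]
is positive semidefinite. Take \(V_l\overset{d}{=}N(0,\Sigma_l)\) independent of \(G\overset{d}{=}N(0,I),\) and set
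\[Z_l=V_l+\frac{G}{n}, \hspace{1cm} W=\frac{AG}{n^2}.\]
Then \(Z_l\) has a density and \(\E[WZ_l^T]=A/n^3,\) so Lemma~\ref{step} applies to \((Z_l,W)\) by (\ref{split}). Moreover, for \(l<n^3\) the covariance of \(Z_l+W\) is
\[\Sigma_l+\frac{I}{n^2}+\frac{A+A^T}{n^3}+\frac{AA^T}{n^4}=\Sigma_{l+1}+\frac{I}{n^2},\]
that is, \(Z_l+W\overset{d}{=}Z_{l+1}.\) Hence \(\E[\|Z_l\|^m]\) is nondecreasing in \(l.\) Comparing \(l=0\) with \(l=n^3\) gives
\[\E\Big[\Big\|X+\frac{G}{n}\Big\|^m\Big] \leq \E\Big[\Big\|Y+\frac{AG'}{\sqrt{n}}+\frac{G}{n}\Big\|^m\Big],\]
where \(G,G'\) are standard Gaussian vectors, independent of each other and of \(X,Y.\) As \(n \to \infty,\) the two vectors converge in \(L^m\) to \(X\) and \(Y,\) respectively, and the theorem follows. \qed

\subsection{Proof of the Auxiliary Lemma}\label{sectlem}

It remains to prove Lemma~\ref{step}. For \(1 \leq i \leq k,\) let
\[C_i=\{x \in \R^k: x_i>0,\ x_i>|x_j| \text{ for all } j \ne i\}, \hspace{1cm}
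h_i(x)=\begin{cases} mx_i^{m-1}, & x \in C_i,\\ 0, & x \notin C_i.\end{cases}\]
On the event \(\{Z \in C_i\},\) the tangent line inequality for the convex function \(|t|^m\) gives
\[\|Z+W\|^m-\|Z\|^m \geq |Z_i+W_i|^m-Z_i^m \geq W_ih_i(Z).\]
Since \(Z\) has a density, it lies almost surely in exactly one of the \(2k\) sets \(\pm C_i.\) The sets \(C_i\) and \(-C_i\) contribute equally to the mean of the left-hand side because \((-Z,-W)\overset{d}{=}(Z,W).\) Therefore
\begin{equation}\label{first}
\E[\|Z+W\|^m]-\E[\|Z\|^m] \geq 2\sum_{1 \leq i \leq k}{\E[W_ih_i(Z)]}.
\end{equation}
All expectations here and below are finite, as \(h_i\) grows at most polynomially.

It suffices to show that each term of this sum is nonnegative. Fix \(i\) with \(\E[W_i^2]>0\) (otherwise the term is \(0\)), and write
\[Z=R+W_ia, \hspace{1cm} a=\frac{\E[W_iZ]}{\E[W_i^2]} \in \R^k.\]
Then \(R\) and \(W_i\) are jointly Gaussian and uncorrelated, hence independent, while (\ref{dom}) says that \(a_i \geq |a_j|\) for all \(j.\) If \(x \in C_i\) and \(t \geq 0,\) then
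\[x_i+ta_i \geq x_i>0, \hspace{1cm} x_i+ta_i>|x_j|+t|a_j| \geq |x_j+ta_j| \hspace{0.5cm} (j \ne i),\]
so \(x+ta \in C_i\) and \(h_i(x+ta) \geq h_i(x).\) The last inequality also holds for \(x \notin C_i,\) where \(h_i(x)=0.\) Thus \(h_i\) is nondecreasing in the direction \(a,\) and whatever the sign of \(W_i,\)
\[W_ih_i(Z)=W_ih_i(R+W_ia) \geq W_ih_i(R).\]
By independence, the right-hand side has mean \(\E[W_i] \cdot \E[h_i(R)]=0.\) Together with (\ref{first}), this proves the lemma. \qed

\end{document}
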